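\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm, natbib}
\newtheorem{result}{Result}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Adversarial Bayesian experimental design without entropy calculations:
a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Prangle, Harbisher and Gillespie model experimental design as a game in which
a critic chooses the parameterisation used to compute the experimenter's
Hyv\"arinen score.
Their main theorem says that the equilibrium designs maximise the determinant
of the expected Fisher information.
We solve this game with one application of the product rule and one of the
arithmetic--geometric mean inequality.
The calculation also shows that the theorem needs a correction.
All its conclusions hold, under fewer regularity conditions, when the reward
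is the improvement in score over the prior.
With the reward as originally defined they are false, even in a normal linear
model, and we prove that the Fisher information of the prior must then be
added inside the determinant.
\end{abstract}

\section{Introduction}

Planning an experiment means comparing many possible designs before any data
are seen.
Bayesian criteria for this comparison usually involve the posterior, which
makes them costly to evaluate.
Criteria built from the Fisher information are far cheaper, so it is useful
to know when they have an exact Bayesian justification.

\cite{Prangle:2023}, henceforth PHG, give such a justification through a game.
An \emph{experimenter} picks a design $\tau$, a \emph{critic} picks a volume
preserving linear reparameterisation, and the experimenter's inference is
assessed by the Hyv\"arinen score in the critic's coordinates.
The main theorem of PHG, their Result 5, reduces this game to a minimax
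problem for a trace.
It concludes that the equilibrium designs maximise
$\det \bar{\mathcal{I}}(\tau)$, where $\bar{\mathcal{I}}(\tau)$ is the prior
mean of the Fisher information.

This paper gives a two step proof.
First we subtract the score of the posterior from that of the prior
\emph{before} taking any expectation.
The difference is the squared gradient of the log likelihood plus a remainder,
and the remainder averages to zero because the likelihood integrates to one.
Secondly, one matrix inequality gives the value of every design, singular or
not.

The theorem cannot be proved exactly as printed, because in that form it is
false.
The original proof discards the expected score of the prior as a constant, but
this quantity depends on the critic's move.
One must therefore either subtract the prior's score from the reward and keep
the conclusions, or keep the reward and amend the conclusions.
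We prove both versions in the generality of PHG.

Section \ref{sec:background} fixes notation, Section \ref{sec:theory} states
the results, Section \ref{sec:illustration} gives the counterexample and
Section \ref{sec:discussion} concludes.
The proofs are in the appendices.

\subsection{Contributions}

The main contribution is the short proof of Result \ref{res:centred}
(Appendix \ref{app:centred}).
The only earlier argument we know is that of PHG.
It splits the reward into an entropy and a divergence, and imports a formula
for each, valid under tail conditions.
It then excludes singular designs by a contradiction argument with two cases,
optimises over eigenvalues for the other designs, and recombines the cases.
Our proof uses no entropy, divergence or tail condition, and needs no separate
argument for singular designs.

The other contributions are the solution of the game with its original reward
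(Result \ref{res:uncentred}), which takes a few more lines, and the
counterexample (Section \ref{sec:illustration}).

\subsection{Related work}

The game and the conclusions of Result \ref{res:centred} are due to PHG, who
build on \cite{Bernardo:1979}.
References to their numbering and proofs are to the arXiv version.
Valuing an experiment by its improvement over the prior goes back to
\cite{Lindley:1956}.

The closest precursor of our first step is \cite{Walker:2016}; see also the
appendix of \cite{Holmes:2017}.
Walker shows that the prior mean of the Fisher information equals both the
expected Fisher divergence between posterior and prior, and the expected
increase in the Fisher information of the parameter's density.
We work with the scores themselves.
The vanishing of our remainder is a weighted form of the identities of
\cite{Bartlett:1953}.

The matrix formula in our second step is classical
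\citep[see e.g.][]{Gaveau:1977}, as is the perturbation used to include
singular matrices.
For nonsingular matrices the same use of the arithmetic--geometric mean
inequality appears in \citet[Theorem 1]{Burclova:2015}, and underlies Part 3
of the proof of PHG.
None of these results is assumed below.

\section{Background} \label{sec:background}

\subsection{Bayesian framework and Fisher information}

The parameter $\theta \in \mathbb{R}^p$ has prior density $\pi(\theta)$, and
we put $\Theta = \{\theta : \pi(\theta) > 0\}$.
Under design $\tau$ the data have density $f(y|\theta;\tau)$ with respect to a
$\sigma$-finite measure $dy$, so they may be discrete or continuous.
The posterior is $\pi(\theta|y;\tau) \propto \pi(\theta) f(y|\theta;\tau)$.
With $u = \nabla_\theta \log f(y|\theta;\tau)$, define
\begin{align*}
\mathcal{I}(\theta;\tau) &= \E_{y \sim f(y|\theta;\tau)}[u u^T], \qquad
\bar{\mathcal{I}}(\tau) = \E_{\theta \sim \pi}[\mathcal{I}(\theta;\tau)], \\
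\mathcal{I}_0 &= \E_{\theta \sim \pi}
[\nabla \log \pi(\theta) \, \nabla \log \pi(\theta)^T].
\end{align*}
These are the Fisher information of the model, its prior mean, and the Fisher
information of the prior.
As the objective $\det \bar{\mathcal{I}}(\tau)$ presupposes,
$\bar{\mathcal{I}}(\tau)$ is taken to be finite.

\subsection{Scoring rules}

The score of \cite{Hyvarinen:2005} assigns to a density $q$ and an outcome
$\phi \in \mathbb{R}^p$ the loss
\[
\mathcal{S}(q,\phi) = 2 \Delta \log q(\phi) + \|\nabla \log q(\phi)\|^2.
\]
Multiplying $q$ by a constant leaves it unchanged.
A score is \emph{strictly proper} on a class of densities if, whenever $\phi$
is drawn from a member of the class, that member is the only one to minimise
the expected score.

\section{Theory: game theory approach} \label{sec:theory}

\subsection{Game theoretic framework}

The experimenter chooses $\tau$.
The critic sees $\tau$ and chooses a matrix $A$, which defines
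$\phi = A^{-1}\theta$.
Nature draws $\theta$ and $y$.
The experimenter sees $A$ and $y$, and reports a density $a$ for $\phi$.
The critic then pays the experimenter a reward, for which we consider two
choices:
\begin{align*}
\mathcal{R}(a,\phi) &= -\mathcal{S}(a,\phi)
&& \text{(uncentred, as in PHG)}, \\
\mathcal{R}(a,\phi) &= \mathcal{S}(\pi_\Phi,\phi) - \mathcal{S}(a,\phi)
&& \text{(centred)}.
\end{align*}
Here $\pi_\Phi$ is the prior density of $\phi$.
The extra term does not involve $a$ or $\tau$.
So it preserves strict propriety \citep{Gneiting:2007}, and without a critic
it would have no effect on the choice of design.

We keep the assumptions of PHG and their labels.
\begin{enumerate}
\item[A1] The score is strictly proper on the class of permitted reports,
which contains the posteriors.
\item[A2] For all $\tau$ and $A$, the scores of the prior and of the posterior
are integrable under the joint distribution of $\theta$ and $y$.
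\item[A3] The critic chooses among the matrices with $\det A = 1$.
\item[A4] $\E_{\theta \sim \pi}[\det \mathcal{I}(\theta;\tau)] > 0$ for at
least one $\tau$.
\item[A5] If $q$ is the prior or a posterior, then
(H1) $q$ is twice differentiable,
(H2) $\E_{\theta \sim q} \|\nabla \log q(\theta)\|^2 < \infty$, and
(H3) $\nabla q(\theta) \to 0$ as $\|\theta\| \to \infty$.
\end{enumerate}
PHG count A2, which makes the expected rewards well defined, as included in
A5.
We list it separately.

\subsection{Game theory definitions} \label{sec:defs}

Let $V(\tau,A)$ be the expected reward when the experimenter reports
optimally.
A pair $(\tau,A)$ is \emph{selected in a subgame perfect equilibrium} (SPE) if
\begin{equation} \label{eq:spe}
A \text{ minimises } V(\tau,\cdot)
\quad \text{and} \quad
\tau \text{ maximises } \inf_{\det B = 1} V(\cdot,B).
\end{equation}
When every infimum is attained, this is ordinary backward induction, as in
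PHG.
Otherwise the critic has no best reply to some design, and a literal reading
of backward induction gives no equilibrium at all.
Definition \eqref{eq:spe} values such a design at its infimum, and we read
$\min_\tau \max_A$ in the corresponding way.
This convention is needed only for the centred reward, and only when some
$\bar{\mathcal{I}}(\tau)$ is singular.

\subsection{Results}

The first result has exactly the conclusions of Result 5 of PHG.

\begin{result} \label{res:centred}
Take the centred reward and assume A1--A4 and H1.
The pairs $(\tau,A)$ selected in SPEs are the solutions of
$\min_\tau \max_A \mathcal{K}(\tau,A)$, where
\[
\mathcal{K}(\tau,A)
= -\E_{\theta \sim \pi} \trace[A^T \mathcal{I}(\theta;\tau) A].
\]
The designs selected in SPEs are the maximisers of
$\det \bar{\mathcal{I}}(\tau)$.
\end{result}

The second result is about exactly the game of PHG.

\begin{result} \label{res:uncentred}
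Take the uncentred reward and assume A1--A3 and A5.
The critic has a best reply to every design.
The pairs selected in SPEs are the solutions of
\[
\min_\tau \max_A
\left\{ \mathcal{K}(\tau,A) - \trace[A^T \mathcal{I}_0 A] \right\},
\]
and the designs selected in SPEs are the maximisers of
$\det[\bar{\mathcal{I}}(\tau) + \mathcal{I}_0]$.
\end{result}

\subsection{Properties of the two objectives}

\paragraph{Source of the discrepancy}

Part 1 of the proof of PHG takes $\nabla_\phi \log \pi_\Phi$ to be
$|\det A| \, \nabla_\theta \log \pi$.
The chain rule gives $A^T \nabla_\theta \log \pi$.
The expected score of the prior is therefore
$-\trace[A^T \mathcal{I}_0 A]$, which for $p \geq 2$ varies over the critic's
moves.

\paragraph{Link to Bayesian $D$-optimality}

The sum $\bar{\mathcal{I}}(\tau) + \mathcal{I}_0$ is the information matrix in
the inequality of \cite{VanTrees:1968}.
In a normal linear model with known variance and a normal prior it is the
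posterior precision.
There Result \ref{res:uncentred} recovers the usual Bayesian $D$-optimal
designs \citep{Chaloner:1995}, and Result \ref{res:centred} the classical
ones.

\section{Normal model illustration} \label{sec:illustration}

We show directly that the conclusions of Result \ref{res:centred} fail for the
uncentred reward.
Let $\theta_1 \sim N(0,2)$ and $\theta_2 \sim N(0,1)$ be independent.
A design $\tau \in [0,1]$ gives conditionally independent observations
\[
y_1 \sim N(\sqrt{\tau}\,\theta_1, 1), \qquad
y_2 \sim N(\sqrt{1-\tau}\,\theta_2, 1).
\]
Permit any class of reports which contains the normal densities and on which
the score is strictly proper; the normal densities themselves form one
\citep{Hyvarinen:2005}.
Then A1--A5 hold.
Since $\bar{\mathcal{I}}(\tau) = \diag(\tau, 1-\tau)$, Result 5 of PHG says
that the only equilibrium design is $\tau = 1/2$.

The posterior for $\phi$ is normal, with some mean $\mu$ and with precision
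$Q = A^T \diag(\tau + \frac12, 2-\tau) A$.
Its score is $-2 \trace Q + \|Q(\phi - \mu)\|^2$, which has mean $-\trace Q$.
Hence
\[
V(\tau,A) = \trace Q \geq 2\sqrt{\det Q}
= 2\sqrt{(\tau + \tfrac12)(2-\tau)},
\]
with equality for a diagonal $A$ making $Q$ a multiple of the identity.
The right hand side has its unique maximum at $\tau = 3/4$.
This design earns $5/2$, whereas $\tau = 1/2$ earns only $\sqrt{6}$.

\section{Discussion} \label{sec:discussion}

The determinant criterion comes from two elementary facts: the likelihood
integrates to one, and a sum of positive numbers with a given product is least
when they are equal.
The objective used by PHG keeps its game theoretic justification once the
reward is centred, and their algorithms and numerical findings are unaffected.
To solve the uncentred game instead, one adds the fixed matrix $\mathcal{I}_0$
to the Fisher information in their minimax objective.

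\subsection{Limitations and future research}

Like PHG, we take strict propriety as a hypothesis.
It can fail when densities do not decay suitably at the boundary of their
support \citep{Parry:2012}.
The results also characterise equilibria without guaranteeing their existence,
which is equivalent to the relevant determinant attaining its maximum.
We have not considered a critic who may reparameterise non-linearly.

\appendix

\section{Proofs}

Routine measure theoretic checks are recorded in Appendix
\ref{app:regularity}.

\subsection{Proof of Result \ref{res:centred}} \label{app:centred}

\subsubsection{Part 1: Expected reward}

Fix $\tau$ and $A$.
By A1 the experimenter reports the posterior, which is proportional to $\pi f$
evaluated at $\theta = A\phi$.
Differentiating in $\phi_i$ is the same as differentiating in $\theta$ along
the $i$th column $c$ of $A$.
Write $g' = c^T \nabla_\theta g$.
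The score is then the sum over the columns of
$s(q) = 2(\log q)'' + (q'/q)^2$, and the product rule gives
\begin{equation} \label{eq:key}
s(\pi) - s(\pi f)
= \left(\frac{f'}{f}\right)^2 - 2\,\frac{f''}{f} - 2\,\frac{\pi' f'}{\pi f}
= (c^T u)^2 - 2\,\frac{(\pi f')'}{\pi f}.
\end{equation}
The last term has mean zero because $\int f \, dy = 1$.
Indeed, for every smooth $\chi$ with compact support in $\Theta$, integrating
by parts twice gives
\begin{equation} \label{eq:zero}
\iint \chi \, (\pi f')' \, d\theta \, dy
= \iint f \, (\pi \chi')' \, d\theta \, dy
= \int (\pi \chi')' \, d\theta = 0,
\end{equation}
so $\int (\pi f')' \, dy = 0$ for almost every $\theta \in \Theta$.
Thus \eqref{eq:key} has mean $c^T \bar{\mathcal{I}}(\tau) c$, and summing over
the columns,
\[
V(\tau,A) = \trace[A^T \bar{\mathcal{I}}(\tau) A] = -\mathcal{K}(\tau,A).
\]
By \eqref{eq:spe}, this proves the claim about pairs.

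\subsubsection{Part 2: Value of a design}

Put $M = \bar{\mathcal{I}}(\tau)$.
We claim that
\begin{equation} \label{eq:det}
\inf_{\det A = 1} \trace[A^T M A] = p \, (\det M)^{1/p}.
\end{equation}
The eigenvalues of $A^T M A$ are non-negative with product $\det M$, so the
arithmetic--geometric mean inequality gives ``$\geq$''.
For ``$\leq$'', take $N = M + \varepsilon I$ and
$A = (\det N)^{1/(2p)} N^{-1/2}$, which has determinant one.
Then $\trace[A^T M A] \leq \trace[A^T N A] = p \, (\det N)^{1/p}$, and we let
$\varepsilon \downarrow 0$.
If $\det M > 0$, the choice $\varepsilon = 0$ attains the infimum.

By \eqref{eq:spe} and \eqref{eq:det}, every selected design maximises
$\det \bar{\mathcal{I}}$.
Conversely, the design in A4 has $\mathcal{I}(\theta;\tau)$ positive definite
with positive probability, and hence $\det \bar{\mathcal{I}}(\tau) > 0$.
So at any maximiser the determinant is positive, the infimum is attained, and
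the design is selected.
\qed

\subsection{Proof of Result \ref{res:uncentred}}

We have $s(\pi) = 2\pi''/\pi - (\pi'/\pi)^2$, and $\int \pi'' \, d\theta = 0$
by H3.
So $s(\pi)$ has mean $-c^T \mathcal{I}_0 c$.
Removing this term from Part 1 gives, for the uncentred reward,
\[
V(\tau,A) = \trace[A^T (\bar{\mathcal{I}}(\tau) + \mathcal{I}_0) A].
\]
The matrix $\mathcal{I}_0$ is finite by H2.
It is positive definite, since $x^T \mathcal{I}_0 x = 0$ with $x \neq 0$ would
make the density $\pi$ constant on every line parallel to $x$.
Now apply Part 2 with $M = \bar{\mathcal{I}}(\tau) + \mathcal{I}_0$.
Here $\det M > 0$ for every $\tau$, so the infimum is always attained and A4
is not needed.
\qed

\section{Regularity conditions} \label{app:regularity}

The following checks show that Appendix A needs no further assumptions.
We discard the values of $y$ at which the posterior is undefined, which have
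probability zero.
By H1, the set $\Theta$ is open and $f(y|\cdot\,;\tau)$ is twice
differentiable on it.

\paragraph{Integrability}

Multiplying the columns of $A$ by positive numbers $d_i$ with product one is a
legal move, and it multiplies the $i$th term of a score by $d_i^2$.
The vectors $(d_1^2,\ldots,d_p^2)$ span $\mathbb{R}^p$, so A2 makes each of
$s(\pi)$ and $s(\pi f)$ integrable.
As $\bar{\mathcal{I}}(\tau)$ is finite, \eqref{eq:key} shows that $(\pi f')'$
is integrable for $d\theta \, dy$.
Also $(\pi\chi')'$ is bounded with compact support.
This justifies Fubini's theorem in \eqref{eq:zero}.
Under H2, $\pi''$ is integrable in the same way.

\paragraph{Integration by parts}

The fundamental theorem of calculus holds for a function which is
differentiable at every point of an interval and has an integrable derivative
\citep[Theorem 7.21]{Rudin:1987}.
Applied on lines parallel to $c$, it gives $\int w' \, d\theta = 0$ whenever
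$w$ is differentiable, $w$ vanishes at infinity and $w'$ is integrable.
In \eqref{eq:zero} we use $w = \pi(\chi f' - f\chi')$, for almost every $y$,
and $w = \pi\chi'$.
For Result \ref{res:uncentred} we use $w = \pi'$.

\paragraph{Zeros of the densities}

A differentiable $w$ has $w' = 0$ almost everywhere on $\{w = 0\}$, because on
each line parallel to $c$ the zeros with $w' \neq 0$ are isolated.
A non-negative differentiable function has zero derivative at its zeros.
Hence $(\pi f')' = 0$ almost everywhere on $\{f = 0\}$, and $\pi'' = 0$ almost
everywhere on $\{\pi = 0\}$, so these sets contribute nothing to the integrals
above.

\end{document}
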